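\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\LOCAL}{\textup{\textsc{Local}}}
\newcommand{\alg}[1]{\textup{\textsc{#1}}}
\newcommand{\pal}{\Psi}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Exp}{\mathbb{E}}

\title{Distributed Degree+1 Correspondence and Conflict Coloring\\ in $\poly\log\log n$ Randomized Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halld\'orsson, Kuhn, Nolin, and Tonoyan showed that $(\deg+1)$-list coloring takes $\poly\log\log n$ randomized rounds in the \LOCAL{} model. Their algorithm and its analysis compare the palettes of different nodes, and so depend on a color having the same name everywhere. We ask whether this matters, or whether it is enough that each node has more colors than its neighbors can block.

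Let every edge carry a set of forbidden color pairs, such that a color of $u$ excludes at most $k_{uv}\ge 1$ colors of $v$, and let every node $v$ have more than $\sum_u k_{uv}$ colors. Suppose that at each node $v$ the numbers $k_{uv}$ are within a factor $W$ of each other. We give a randomized \LOCAL{} algorithm that finds a valid coloring in $O(\log W)+\tilde O(\log^{5/3}\log n)$ rounds, with high probability. Nodes whose degree exceeds a threshold of order $W^7\log^6 n$ are colored in $O(\log^* n+\log W)$ rounds.

The case $W=1$ contains $(\deg+1)$-correspondence coloring, as well as conflict coloring at the greedy bound for any conflict degree. To our knowledge, no $o(\log n)$-round algorithm was known for either problem, and our bound equals the best one known for $(\Delta+1)$-coloring. The proof replaces sparsity, unevenness and discrepancy by one quantity, computed from the pairwise conflict probabilities.
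\end{abstract}

\section{Introduction and Related Work}

In distributed graph coloring, the $n$ nodes of a graph $G=(V,E)$ are processors with unique identifiers, and each of them must choose a color that is compatible with the colors of its neighbors. We work in the \LOCAL{} model~\cite{Lin92}. Time proceeds in synchronous rounds, neighbors exchange messages of any size, and only rounds are counted. We write $d_v$ for the degree of $v$ and $\Delta$ for the maximum degree. An event holds with high probability (w.h.p.) if it has probability at least $1-n^{-c}$, for any desired constant $c$.

\paragraph{Randomized coloring with $\Delta+1$ and $\deg+1$ colors.}
Repeated random trials give a $(\Delta+1)$-coloring in $O(\log n)$ rounds, and graph shattering improves this to $O(\log\Delta)$ plus the deterministic complexity on graphs of polylogarithmic size~\cite{BEPS16}. Harris, Schneider, and Su~\cite{HSS18} gave the first bound that is sublogarithmic for all $\Delta$. Chang, Li, and Pettie~\cite{CLP20} then shortened the randomized phase to $O(\log^* n)$ rounds. Halld\'orsson, Kuhn, Nolin, and Tonoyan~\cite{HKNT22} treated $(\deg+1)$-list coloring (D1LC), in which $v$ has an arbitrary list of $d_v+1$ colors. They solved it in $O(\log^3\log n)$ rounds, and in $O(\log^* n)$ rounds when all degrees are at least $\log^7 n$. With the deterministic algorithm of Ghaffari and Grunau~\cite{GG24}, the first bound becomes $\tilde O(\log^{5/3}\log n)$, where $\tilde O$ hides powers of $\log\log\log n$. Balliu et al.~\cite{B26} recently proved that $(\Delta+1)$-coloring needs $\Omega(\sqrt{\log\log n/\log\log\log n})$ randomized rounds.

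\paragraph{From lists to conflicts.}
A D1LC instance is solvable for a counting reason: each neighbor blocks at most one color, and there is one color more than there are neighbors. The same count works if every edge forbids an arbitrary matching between the two palettes, which is \emph{correspondence coloring}~\cite{DP18}. It also works if a color may exclude up to $k$ colors of each neighbor and $v$ has $kd_v+1$ colors, which is the \emph{conflict coloring} of Fraigniaud, Heinrich, and Kosowski~\cite{FHK16}.

The algorithm of~\cite{HKNT22} uses much more than the count. A node gains slack when two neighbors take \emph{the same} color, or when a neighbor takes a color \emph{outside its palette}. In an almost-clique, a leader hands out colors from \emph{its own} palette. These notions presuppose that colors have global names. In a correspondence instance, names can be made consistent along a tree, but in general not around a cycle. This leads to our question.

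\begin{quote}
\emph{Is $(\deg+1)$-coloring fast because its constraints are inequalities between named colors, or is the count alone responsible?}
\end{quote}

\paragraph{Distributed conflict coloring algorithms.}
For fixed $k$, conflict coloring has a deterministic algorithm with $\sqrt\Delta\poly\log\Delta+O(\log^* n)$ rounds~\cite{FHK16}. The classical reduction to maximal independent set (MIS)~\cite{Lub86,Lin92} gives $O(\log\Delta)+\poly\log\log n$ randomized rounds. The multi-color trials of Schneider and Wattenhofer~\cite{SW10} do not need names either, but they need palettes that exceed the greedy bound by a constant factor. At the greedy bound itself, we know of no algorithm with $o(\log n)$ rounds on general graphs, even for correspondence coloring with $\Delta+1$ colors.

\subsection{Our Contributions}

We treat these problems in a common weighted form.

\begin{definition}[Greedy instance]
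Each node $v$ has a finite palette $\pal_v$, and the palettes are regarded as pairwise disjoint. Each edge $uv$ specifies the pairs $x\in\pal_u$, $y\in\pal_v$ that \emph{conflict}, written $x\sim y$ or $y\sim x$. For each ordered pair of adjacent nodes there is an integer $k_{uv}\ge1$ such that every color of $u$ conflicts with at most $k_{uv}$ colors of $v$. The instance is \emph{greedy} if
\[ |\pal_v|>\sum_{u\in N(v)}k_{uv}\qquad\text{for all } v. \]
It has \emph{skew} at most $W$ if $k_{uv}\le Wk_{u'v}$ for all $v$ and all $u,u'\in N(v)$. A \emph{coloring} selects one color per node, with no two in conflict.
\end{definition}

Each node knows $n$, $W$, and the constraints on its own edges. Palette sizes and the numbers $k_{uv}$ may be arbitrarily large. Our technical result concerns nodes of high degree.

\begin{theorem}\label{thm:tech}
There are a threshold $D=O(W^7\log^6 n)$ and a randomized \LOCAL{} algorithm with the following property. On any greedy instance of skew at most $W$, it colors all nodes of degree at least $D$ in $O(\log^* n+\log W)$ rounds, w.h.p.
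\end{theorem}

Two MIS computations take care of the remaining nodes, which gives our main theorem.

\begin{theorem}\label{thm:main}
Greedy instances of skew at most $W$ can be colored in $O(\log W)+\tilde O(\log^{5/3}\log n)$ randomized \LOCAL{} rounds, w.h.p.
\end{theorem}

Taking $W=1$ answers the question above.

\begin{corollary}
Correspondence coloring with palettes of size $d_v+1$, and conflict coloring with any conflict degree $k$ and palettes of size $kd_v+1$, can be solved in $\tilde O(\log^{5/3}\log n)$ \LOCAL{} rounds, w.h.p. If all degrees are at least $c\log^6 n$, for a large enough constant $c$, then $O(\log^* n)$ rounds suffice.
\end{corollary}

The corollary contains both round bounds of~\cite{HKNT22} quoted above, and our proof does not invoke them. Together with~\cite{B26}, it shows that the randomized complexity of both problems is $(\log\log n)^{\Theta(1)}$. No color can be dropped, since that would include $2$-coloring even cycles.

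Unequal weights arise, for example, in channel assignment. There colors are integers, and the colors of $u$ and $v$ must differ by at least an integer $w_{uv}\ge1$. Theorem~\ref{thm:main} applies to arbitrary lists of size $1+\sum_u(2w_{uv}-1)$, with $W\le2\max w_{uv}$. We do not know whether the $O(\log W)$ term is necessary. Our algorithm uses large messages, and we make no claim about bandwidth-limited models.

\section{Technical Overview}

\paragraph{Slack from conflict probabilities.}
Without names, two nodes can still be compared through the probability $P(u,v)$ that their uniformly random colors conflict. In a greedy instance, $P$ is a symmetric matrix with row sums below $1$. We define the \emph{openness} of $v$ as
\begin{equation}\label{eq:sigma}
\sigma_v=1-\sum_{u,w\in V}P(u,w)\min\{P(v,u),P(v,w)\}.
\end{equation}
For ordinary $(\Delta+1)$-coloring this is $1-2m/(\Delta+1)^2$, where $m$ is the number of edges in $N(v)$, so it is a normalized sparsity. In general, one random trial gives $v$ slack proportional to $\sigma_v$, unless $\sigma_v$ is too small for concentration.

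The reason is as follows. Either the neighbors of $v$ waste part of their blocking power, or by Cauchy--Schwarz many pairs of them block a common color of $v$. Such a pair creates slack unless its two colors conflict, and the sum in~\eqref{eq:sigma} bounds how often they do. This count is modeled on the analysis of the \emph{tough} nodes in~\cite{HKNT22}. There it settles the last of several cases, while here it serves all nodes.

\paragraph{Borrowing slack.}
Some nodes cannot gain slack. The standard example is a node joined to two cliques that block disjoint parts of its palette~\cite{CLP20,HKNT22}. Such a node must borrow temporary slack from neighbors that wait, and a waiting neighbor needs some way to finish afterwards. One might fear long chains of nodes, each borrowing from the next. We exclude them by showing that $P$ is nearly idempotent: two steps of $P$ from $v$ are dominated by one step, up to an error of $\sigma_v$. Hence one level of borrowing is enough.

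\paragraph{Dense nodes without a common palette.}
We group nodes with nearly equal rows of $P$ into clusters. These take the place of almost-cliques~\cite{Ree98,HSS18,AA20}. The leader of a cluster has no palette to distribute, so it simulates a random greedy coloring of the cluster, as in~\cite{HSS18,CLP20}. If nodes outside the cluster can block an $e$-fraction of each palette, the resulting bound on the fraction of failures is $O(e\log(1/e))$. The available slack covers only $O(e)$. We remove the logarithm by cutting the greedy order into $O(\log^* n)$ batches and running each batch twice.

\subsection{Algorithm Outline}

The nodes of high degree compute $P$, their openness and the clusters, and perform one sparse random trial. They then put some nodes aside, extending an idea of~\cite{HNT21,HKNT22}. A node is put aside only if it has enough slack of its own, or if its leader can color it at the very end. The clusters are colored next. The nodes left over have slack comparable to their remaining degree, and multi-color trials finish them. The put-aside nodes follow, and the nodes of low degree come last.

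\section{Preliminaries and Definitions}\label{sec:prelim}

\paragraph{Parameters and standing assumptions.}
We may assume $W\le n$. Indeed, suppose each uncolored node wakes up with probability $1/2$ and tries a random available color. It then succeeds with probability at least $1/4$, so any greedy instance is solved in $O(\log n)$ rounds, w.h.p. For a large constant $c_0$, set
\[ \ell=c_0W^2\log^3 n,\qquad A=25000\,W,\qquad D=\lceil AW^2\ell^2\rceil. \]
In the slack and load estimates below, hidden constants depend on neither $W$ nor $c_0$.

Each node discards colors until $|\pal_v|=1+\sum_uk_{uv}$. Let $\mu_v$ be the uniform probability measure on $\pal_v$. The \emph{load} of a neighbor $u$ on $v$ is $a_v(u)=k_{uv}/|\pal_v|$, and other nodes have load $0$. Put $a_v(S)=\sum_{u\in S}a_v(u)$ and $\rho_v=\max_ua_v(u)$.

Except in the proof of Theorem~\ref{thm:main}, we now replace $G$ by the subgraph induced by the nodes of degree at least $D$, keeping the palettes and the values $\rho_v$. Then for all $v$ and all $u\in N(v)$,
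\begin{equation}\label{eq:standing}
a_v(V)<1,\qquad \frac{\rho_v}{W}\le a_v(u)\le\rho_v,\qquad d_v\rho_v\le W,\qquad \frac1n\le\rho_v\le\frac1{AW\ell^2}.
\end{equation}

\subsection{Slack, Openness, \& Clusters}

\begin{definition}[Slack]
Consider a partial coloring in which $U$ is the set of uncolored nodes. A color of $v$ is \emph{available} if it conflicts with no selected color, and $r(v)$ is the $\mu_v$-measure of the available colors. The \emph{slack} of $v$ is $s(v)=r(v)-a_v(U)$.
\end{definition}

Coloring $u$ lowers $r(v)$ by at most $a_v(u)$. Hence slack never decreases, and it is positive in every partial coloring.

All other quantities in this section refer to the initial palettes. Let $P(u,v)$ be the probability that independent uniform colors of $u$ and $v$ conflict, with $P(v,v)=0$. Then
\[ P(u,v)=P(v,u)\le\min\{a_v(u),a_u(v)\}. \]
We write $P_v$ for the row $P(v,\cdot)$, viewed as a measure on $V$, and $\delta_v=1-P_v(V)$. Since $P_v\le a_v$ and $a_v(V)<1$,
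\begin{equation}\label{eq:aP}
a_v(S)\le P_v(S)+\delta_v\qquad\text{for all }S\subseteq V.
\end{equation}
For a function $f$ on $V$, let $(Pf)_v=\sum_uP_v(u)f_u$. Inequalities between functions are meant pointwise. Using $\min\{a,b\}=a-(a-b)_+$, we can rewrite the openness~\eqref{eq:sigma} as
\begin{equation}\label{eq:split}
\sigma_v=\delta_v+(P\delta)_v+\cD_v,\qquad\text{where}\quad \cD_v=\sum_{u,w}P(u,w)\bigl(P_v(u)-P_v(w)\bigr)_+ .
\end{equation}
In particular, $0\le\delta_v\le\sigma_v\le1$.

\begin{lemma}\label{lem:idem}
Every $f\colon V\to[0,1]$ satisfies $P^2f\le Pf+\sigma$.
\end{lemma}
\begin{proof}
In $(P^2f)_v=\sum_{u,w}P_v(u)P(u,w)f_w$, bound $P_v(u)$ by $P_v(w)+(P_v(u)-P_v(w))_+$. The first part contributes at most $(Pf)_v$, because $\sum_uP(u,w)\le1$. The second contributes at most $\cD_v$.
\end{proof}

\begin{definition}[Dense nodes]
Let $\theta_u=\delta_u+\sum_wP(u,w)\|P_u-P_w\|_1$, a number in $[0,2]$. Node $u$ is \emph{dense} if $\theta_u\le1/100$. Two dense nodes $u,u'$ are \emph{similar} if $\|P_u-P_{u'}\|_1\le1/2$.
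\end{definition}

\begin{lemma}\label{lem:cluster}
Similar nodes $u,u'$ have a common neighbor and satisfy $\|P_u-P_{u'}\|_1\le1/25$. Consequently, similarity is an equivalence relation on the dense nodes.
\end{lemma}
\begin{proof}
The measure $\nu=\min\{P_u,P_{u'}\}$ has mass $(2-\delta_u-\delta_{u'}-\|P_u-P_{u'}\|_1)/2\ge1/2$, and it is supported on common neighbors. By the triangle inequality,
\[ \tfrac12\|P_u-P_{u'}\|_1\le\sum_w\nu(w)\bigl(\|P_u-P_w\|_1+\|P_{u'}-P_w\|_1\bigr)\le\theta_u+\theta_{u'}\le\tfrac1{50}. \]
Transitivity follows, as $2/25\le1/2$.
\end{proof}

The equivalence classes are the \emph{clusters}. The \emph{leakage} of a node $u$ in a cluster $C$ is $e_u=1-P_u(C)$, and we put $e_u=1$ if $u$ is not dense. Leakage bounds the external load: for $u\in C$,
\begin{equation}\label{eq:ext}
a_u(V\setminus C)\le1-a_u(C)\le e_u .
\end{equation}
The clusters and all the quantities above can be computed deterministically in $O(1)$ rounds.

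A single node may have large leakage and small openness. The next lemma shows that this cannot happen on average over a neighborhood.

\begin{lemma}\label{lem:leak}
$Pe\le600(\sigma+P\sigma)$.
\end{lemma}
\begin{proof}
Let $\varphi(u,z)=\sum_wP(u,w)\bigl(P(u,z)-P(w,z)\bigr)_+$. Then $\varphi(u,z)\le P(u,z)$, and $\sum_u\varphi(u,z)=\cD_z$ by the symmetry of $P$. We have
\[ \|P_u-P_w\|_1=2\sum_z\bigl(P(u,z)-P(w,z)\bigr)_++\delta_u-\delta_w, \]
and therefore $\theta_u\le2\delta_u+2\sum_z\varphi(u,z)$. Moreover,
\[ \sum_{u,z}P_v(u)\varphi(u,z)\le\sum_{u,z}P_v(z)\varphi(u,z)+\sum_{u,z}\bigl(P_v(u)-P_v(z)\bigr)_+P(u,z)\le(P\sigma)_v+\cD_v . \]
With~\eqref{eq:split}, this gives $P\theta\le2\sigma+2P\sigma$.

Let $u$ be dense. By Markov's inequality, $P_u$ gives mass at most $2(\theta_u-\delta_u)$ to other clusters, and at most $100(P\theta)_u$ to nodes that are not dense. Thus $e_u\le100(\theta_u+(P\theta)_u)$. This also holds if $u$ is not dense. Lemma~\ref{lem:idem}, applied to $\theta/2$, now yields
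\[ Pe\le100(P\theta+P^2\theta)\le200P\theta+200\sigma\le600(\sigma+P\sigma).\qedhere \]
\end{proof}

\subsection{Basic Primitive}

We use the multi-color trials of~\cite{SW10} in the following form. The adaptation to conflicts is routine and is given in Appendix~\ref{app:slackcolor}.

\begin{lemma}\label{lem:slackcolor}
Let $S$ be a set of uncolored nodes, and let $2\le K\le\poly(n)$ be known to all nodes. Suppose that for each $v\in S$ there is a number $s_v$ with
\[ r(v)\ge a_v(S)+s_v,\qquad a_v(S)\le Ks_v,\qquad s_v\ge c_1\rho_v\log^2 n, \]
where $c_1$ is a large enough constant. Then a procedure \alg{SlackColor} colors $S$ in $O(\log K+\log^* n)$ rounds, w.h.p.
\end{lemma}

\section{Permanent and Temporary Slack}\label{sec:slack}

Order the nodes by increasing $\rho_v$, breaking ties by identifier. A color $x'$ \emph{threatens} a color $x\in\pal_u$ if $x'\in\pal_u\setminus\{x\}$, or if $x'\sim x$ and $x'$ belongs to a node that precedes $u$. Let $\gamma=1/(24W)$.

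\begin{algorithm}[H]\caption{\alg{GenerateSlack}, for node $u$}
\begin{algorithmic}[1]
\STATE Mark each $x\in\pal_u$ independently with probability $\pi(x)=\gamma/|\pal_u|$.
\STATE If $x\in\pal_u$ is marked and no marked color threatens it, select $x$.
\end{algorithmic}
\end{algorithm}

This produces a valid partial coloring. A node is \emph{unmarked} if none of its colors is marked, which has probability at least $1-\gamma$. We call $v$ \emph{open} if $\sigma_v\ge\ell\bigl(\rho_v+(P\rho)_v\bigr)$, and \emph{closed} otherwise.

\begin{proposition}\label{prop:slack}
After \alg{GenerateSlack}, w.h.p., every open node $v$ has $s(v)=\Omega(\sigma_v/W^2)$.
\end{proposition}

We postpone the proof to Section~\ref{sec:slackgen}, and first show how this slack is shared.

\subsection{Budgets}

Let $g_v=\sigma_v$ if $v$ is open, and $g_v=\ell\rho_v$ if $v$ is closed. The \emph{budget} of $v$ is
\[ \beta_v=g_v+(Pg)_v . \]
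We will give each node slack comparable to its budget, and reduce the load on it to the same order. A node $u$ is \emph{eligible} to be put aside if $e_u+\beta_u\le Ag_u$.

\begin{lemma}\label{lem:budget}
The following hold.
\begin{enumerate}
\item $\ell\rho\le g\le1$, $\ \delta\le\sigma\le\beta$, $\ P\beta\le3\beta$, and $Pe\le2400\beta$.
\item Each node $v$ is open with $\sigma_v\ge\beta_v/2$, or satisfies $\sum_{u\text{ eligible}}P_v(u)g_u\ge\beta_v/(10W)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bounds on $g$ follow from its definition and~\eqref{eq:standing}. An open node has $\sigma_v=g_v\le\beta_v$, and a closed node has $\sigma_v<\ell\rho_v+\ell(P\rho)_v\le\beta_v$. By Lemma~\ref{lem:idem}, $P\beta=Pg+P^2g\le2Pg+\sigma\le3\beta$. By Lemma~\ref{lem:leak}, $Pe\le600(\beta+P\beta)\le2400\beta$.

For Part 2, suppose that the first alternative fails. We claim that $(Pg)_v\ge\beta_v/(5W)$. If $v$ is open, then even $(Pg)_v\ge\beta_v/2$. If $v$ is closed, then $\delta_v\le\sigma_v\le1/2$ by~\eqref{eq:standing}. Using $\rho_u\ge P_v(u)$ and Cauchy--Schwarz, we get
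\[ (P\rho)_v\ge\sum_uP_v(u)^2\ge\frac{(1-\delta_v)^2}{d_v}\ge\frac{\rho_v}{4W}. \]
So $g_v=\ell\rho_v\le4W(Pg)_v$, and the claim follows. The nodes that are not eligible contribute at most $(Pe+P\beta)_v/A\le\beta_v/(10W)$ to $(Pg)_v$.
\end{proof}

\subsection{Put-aside Sets}

An eligible closed node $u$ has $e_u\le A\ell\rho_u<1$, so it lies in a cluster. Two eligible closed nodes are \emph{rivals} if they are adjacent and lie in different clusters.

\begin{algorithm}[H]\caption{\alg{PutAside}}
\begin{algorithmic}[1]
\STATE Sample each eligible node $u$ with probability $g_u/10$, independently of everything else.
\STATE $R\gets$ the sampled, unmarked, open nodes.
\STATE $Q\gets$ the sampled, unmarked, closed nodes that have no sampled rival.
\end{algorithmic}
\end{algorithm}

The nodes of $R\cup Q$ are uncolored, and every edge of $G[Q]$ lies inside a cluster.

\begin{lemma}\label{lem:aside}
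After \alg{GenerateSlack} and \alg{PutAside}, w.h.p., every node $v$ satisfies
\[ s(v)+a_v(R\cup Q)=\Omega(\beta_v/W^2)\qquad\text{and}\qquad a_v(R)=O(\beta_v). \]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:upper} gives $P_v(R)\le(Pg)_v+O(\rho_v\log n)$, w.h.p. The second bound follows from~\eqref{eq:aP} and Lemma~\ref{lem:budget}.

If $v$ is open with $\sigma_v\ge\beta_v/2$, the first bound is Proposition~\ref{prop:slack}. Otherwise, let $\xi_u$ indicate that node $u$ is sampled, and let $\chi_x$ indicate that color $x$ is marked. With sums over eligible $u$, define
\[ Y_1=\sum_uP_v(u)\xi_u,\qquad Y_2=\sum_uP_v(u)\xi_u\Bigl(\sum_{x\in\pal_u}\chi_x+\sum_{w\text{ rival of }u}\xi_w\Bigr). \]
Then $a_v(R\cup Q)\ge Y_1-Y_2$, and $\Exp Y_1\ge\beta_v/(100W)$ by Lemma~\ref{lem:budget}.

By~\eqref{eq:standing} and~\eqref{eq:ext}, an eligible closed node $u$ has at most $We_u/\rho_u\le AW\ell$ rivals. Each rival $w$ is sampled with probability $\ell\rho_w/10\le1/(10AW\ell)$. So a node has at most $1/10$ sampled rivals in expectation, and $\Exp Y_2\le(\gamma+1/10)\Exp Y_1\le\Exp Y_1/2$. Since rivalry is symmetric, the same estimate shows that every partial derivative of $Y_1$ or $Y_2$ has expectation at most $2\rho_v\le2\beta_v/\ell$. By Lemma~\ref{lem:poly}, both polynomials are within $\Exp Y_1/8$ of their means, w.h.p. Thus $Y_1-Y_2\ge\beta_v/(400W)$.
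\end{proof}

\section{Coloring Dense Nodes}\label{sec:dense}

We now color most of each cluster, leaving $R\cup Q$ untouched.

\subsection{Leaders and Inliers}

The \emph{leader} of a cluster $C$ is a node $z\in C$ of minimum budget. Let $b_C=25000\,\beta_z$, so that $b_C=O(\beta_u)$ for all $u\in C$. As in~\cite{HKNT22}, we separate off the atypical members of the cluster. The \emph{inliers} are
\[ I_C=\{u\in C: e_u+\ell\rho_u\le b_C\}, \]
and the other nodes of $C$ are \emph{outliers}.

\begin{lemma}\label{lem:inliers}
Every $u\in C$ with $e_u\le1/4$ has $a_u(I_C)\ge1/2$.
\end{lemma}
\begin{proof}
Let $B=\{w\in V:e_w+\ell\rho_w>b_C\}$. Lemma~\ref{lem:budget} gives $(P(e+\ell\rho))_z\le2401\beta_z$, so $P_z(B)\le1/10$. By Lemma~\ref{lem:cluster}, $P_u(B)\le1/10+1/25$. Hence $a_u(I_C)\ge P_u(C)-P_u(B)\ge1/2$.
\end{proof}

\subsection{Load Reduction}

Let $M_0=100$ and $M_{i+1}=\exp(\sqrt{M_i})$, and let $L$ be the least index with $M_L\ge n$. Then $L=O(\log^* n)$ and $\sum_iM_i^{-1/2}=O(1)$. Also $M_Lb_C\ge1$, because $b_C\ge\rho_z\ge1/n$.

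\begin{algorithm}[H]\caption{\alg{ColorClusters}, run by all clusters $C$ in lockstep}
\begin{algorithmic}[1]
\STATE Each inlier $u$ draws $t_u\in[0,1]$ uniformly at random. Each outlier $u$ sets $t_u=1$.
\FOR{$i=L-1$ down to $0$, twice for each $i$}
\STATE Let $B_C$ consist of the uncolored $u\in C\setminus(R\cup Q)$ with $M_ib_C<t_u\le M_{i+1}b_C$.
\STATE The leader scans $B_C$ by decreasing $t_u$. It gives each node a tentative color, uniform among its available colors that conflict with no color given earlier in this scan.
\STATE A node selects its tentative color, unless that color conflicts with a tentative color in a cluster whose leader has a smaller identifier. Unselected colors are dropped.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:cluster}, an iteration takes $O(1)$ rounds. The tentative colors of one cluster, together with all selected colors, form a valid partial coloring, in which slack is positive. So the colors from which $u$ draws have measure greater than the load of those neighbors that hold neither a selected color nor a tentative color from the current scan. In particular, there is always a color to draw.

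\begin{lemma}\label{lem:reduce}
Let $F$ be the set of nodes outside $R\cup Q$ that are uncolored after \alg{ColorClusters}. W.h.p., $a_v(F)=O(\beta_v)$ for every node $v$.
\end{lemma}
\begin{proof}
Let $\cE$ be the following event: for all clusters $C$, all $u\in C$ with $e_u\le1/4$, and all $t\in[\ell\rho_u,1]$, the unmarked nodes $w\in I_C$ with $t_w<t$ put load at least $t/10$ on $u$. For fixed $t$, this load is a sum of independent terms in $[0,\rho_u]$. Its mean is at least $2t/5$, by Lemma~\ref{lem:inliers}. By Chernoff's bound, w.h.p.\ it is at least $t/5$ for each of the $O(\log n)$ powers of two $t\in[\ell\rho_u/2,1]$. By monotonicity in $t$, the event $\cE$ holds w.h.p.

Fix marks, samples and times for which $\cE$ holds. In each iteration, expose the tentative colors cluster by cluster, by increasing leader identifier, and in scan order within a cluster. Whether an attempt of $u$ fails is then decided when its color is exposed. By~\eqref{eq:ext}, the colors on which it fails have measure at most $e_u$.

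Let $u\in C$ have $e_u\le1/4$ and $M_ib_C<t_u\le M_{i+1}b_C$. The following bounds hold whatever was exposed before.
\begin{itemize}
\item At the first attempt of $u$, no unmarked inlier $w$ with $t_w<t_u$ holds a color. We have $t_u\ge\ell\rho_u$, whether $u$ is an inlier or an outlier. So the attempt fails with probability at most $10e_u/t_u$.
\item At the second attempt, no unmarked inlier $w$ with $t_w<M_ib_C$ holds a color. If $u$ is an inlier, then $\ell\rho_u\le M_ib_C\le1$ and $e_u\le b_C$. In that case the attempt fails with probability at most $10e_u/(M_ib_C)\le10/M_i$.
\end{itemize}
For such $u$, let $q_u=100b_C/(t_uM_i)$ if $u$ is an inlier, and $q_u=10e_u$ if $u$ is an outlier. In all other cases let $q_u=1$. These are the cases $e_u>1/4$, which includes all nodes that are not dense, and $t_u\le100b_C$. By the chain rule, any given set $S$ lies in $F$ with conditional probability at most $\prod_{u\in S}q_u$.

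Each $q_u$ is a function of $t_u$ alone, and the times are independent. Hence
\[ \Pr[\cE\text{ and }S\subseteq F]\le\prod_{u\in S}\Exp q_u . \]
For an inlier with $e_u\le1/4$, we have
\[ \Exp q_u\le100b_C+\sum_i\int_{M_ib_C}^{M_{i+1}b_C}\frac{100b_C}{tM_i}\,dt\le100b_C\Bigl(1+\sum_iM_i^{-1/2}\Bigr)=O(b_C). \]
An outlier with $e_u\le1/4$ has $q_u\le10e_u+100b_C$, and every remaining node has $q_u\le4e_u$. So $\Exp q_u=O(e_u+\beta_u)$ for all $u$. Apply Lemma~\ref{lem:upper} to the indicators of the events ``$\cE$ and $u\in F$'', with weights $P_v(u)\le\rho_v$. W.h.p.,
\[ P_v(F)=O\bigl((Pe)_v+(P\beta)_v+\rho_v\log n\bigr)=O(\beta_v), \]
by Lemma~\ref{lem:budget}. Finally, $a_v(F)\le P_v(F)+\delta_v=O(\beta_v)$.
\end{proof}

\section{Combined Algorithm}

\begin{algorithm}[H]\caption{Coloring the nodes of degree at least $D$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute $P$, the budgets, the clusters and their leaders.
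\STATE \alg{GenerateSlack}, then \alg{PutAside}, then \alg{ColorClusters}.
\STATE \alg{SlackColor} the set $F$ of uncolored nodes outside $R\cup Q$.
\STATE \alg{SlackColor} $R$.
\STATE The leader of each cluster $C$ colors $Q\cap C$ greedily.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:tech}]
Steps 1 and 2 of Algorithm~\ref{alg:main} take $O(\log^* n)$ rounds. Assume the conclusions of Proposition~\ref{prop:slack} and Lemmas~\ref{lem:aside} and~\ref{lem:reduce}, and recall that slack never decreases.

At Step 3, every $v\in F$ has
\[ r(v)-a_v(F)=s(v)+a_v(R\cup Q)=\Omega(\beta_v/W^2), \]
while $a_v(F)=O(\beta_v)$. Since $\beta_v\ge\ell\rho_v$, Lemma~\ref{lem:slackcolor} applies with $K=O(W^2)$.

At Step 4, every $v\in R$ is open and eligible. Thus $r(v)-a_v(R)\ge s(v)=\Omega(\sigma_v/W^2)$, while $a_v(R)=O(\beta_v)=O(W\sigma_v)$. Since $\sigma_v\ge\ell\rho_v$, Lemma~\ref{lem:slackcolor} applies with $K=O(W^3)$. Steps 3 and 4 therefore take $O(\log W+\log^* n)$ rounds.

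In Step 5, no edge of $G[Q]$ joins two clusters, and slack is positive. So the leaders succeed in parallel, in $O(1)$ rounds.
\end{proof}

\paragraph{Algorithm for general graphs.}
For the nodes of low degree we use one known result: an MIS of an $n$-node graph of maximum degree $\Delta$ can be found in $O(\log\Delta)+\tilde O(\log^{5/3}\log n)$ rounds, w.h.p.~\cite{Gha16,GG24}. (See also~\cite{GHMN26} on shattering arguments.) The usual reduction from coloring to MIS creates one vertex per color, and our palettes may be huge. We therefore shrink them first.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:tech}. The remaining nodes, with their available colors, form a greedy instance on a graph $G'$ of maximum degree at most $D-1$. Trim the palettes and define the loads for this instance as in Section~\ref{sec:prelim}. Every neighbor then has load at least $\alpha=1/(WD)$.

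Compute an MIS $J$ of $G'$. Each $v\notin J$ has a neighbor in $J$, so the nodes outside $J$ put load less than $1-\alpha$ on $v$. Let each $v\notin J$ draw $m=\Theta(D^2\alpha^{-2}\log n)$ independent uniform samples from its palette. By Hoeffding's inequality, w.h.p., every sample of every neighbor $u$ conflicts with at most $m(a_v(u)+\alpha/D)$ samples of $v$. Hence any choice of at most one sample per neighbor excludes fewer than $m$ samples of $v$.

Form a graph on the samples, joining two of them if they conflict or belong to the same node. By the previous paragraph, any MIS of this graph contains exactly one sample of each node outside $J$, and so colors these nodes. The graph has $\poly(n)$ vertices and maximum degree at most $mD=\poly(W\log n)$, and $G'$ can simulate it without delay. Finally, the nodes of the independent set $J$ pick available colors simultaneously. Each of the two MIS computations takes $O(\log W)+\tilde O(\log^{5/3}\log n)$ rounds.
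\end{proof}

\section{Slack Generation: Technical Details}\label{sec:slackgen}

It remains to prove Proposition~\ref{prop:slack}. Fix an open node $v$, and abbreviate $\mu=\mu_v$, $\sigma=\sigma_v$ and $\delta=\delta_v$. We bound $s(v)$ from below by polynomials of degree at most three in the mark indicators $\chi_x$. We first estimate their means, in two cases, and then prove concentration for both cases together.

For a color $x$ of a neighbor $u$, let $K(x)=\{y\in\pal_v:y\sim x\}$ and $a(x)=a_v(u)$. Thus $\mu(K(x))\le a(x)\le\rho_v$. For $y\in\pal_v$, let $H_u(y)\le\rho_u$ be the fraction of $\pal_u$ that conflicts with $y$, and let $H=\sum_uH_u$. For uniform $y$, we have $\Exp_yH_u=P_v(u)$ and $\Exp_yH=1-\delta$.

Following~\cite{HKNT22}, we call $y$ \emph{heavy} if $H(y)>2/\gamma$, and \emph{light} otherwise. Let $B$ be the set of heavy colors, and let $\eta=\Exp_y[H\cdot\mathbf 1_B]$. Then $\mu(B)\le\gamma\eta/2$. We use three estimates.
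\begin{enumerate}
\item[(a)] For any color $x$ of any node $u$,
\[ \sum_{x'\text{ threatens }x}\pi(x')\le\gamma(1+d_u\rho_u)\le2\gamma W=\tfrac1{12}. \]
Here we used that $x$ conflicts with at most a $\rho_z$-fraction of the palette of a neighbor $z$, and that $\rho_z\le\rho_u$ if $z$ precedes $u$.
\item[(b)] For any set $X\subseteq\pal_v\setminus B$, summing over the colors $x$ of all neighbors of $v$,
\[ \sum_x\pi(x)\,\mu(X\cap K(x))=\gamma\Exp_y[H\cdot\mathbf 1_X]\le2\mu(X). \]
\item[(c)] For any color $x'$, summing over the colors $x$ of neighbors of $v$ that $x'$ threatens,
\[ \sum_x\pi(x)a(x)\le\rho_v+\sum_ua_v(u)\rho_u\le\rho_v+(P\rho)_v+\delta\max_u\rho_u\le2\sigma/\ell . \]
The term $\rho_v$ accounts for the palette containing $x'$. The last step uses that $v$ is open.
\end{enumerate}

\subsection{Slack from Unused Load and Heavy Colors}

Suppose that $\delta+\eta\ge\sigma/8$. For a color $x$ of a neighbor, let $w(x)=a(x)-\mu(K(x)\setminus B)$, which lies in $[0,a(x)]$. Let $s_0=1-a_v(V)>0$ be the initial slack. The selected colors block a set of measure at most $\mu(B)+\sum_{x\text{ selected}}\mu(K(x)\setminus B)$. Therefore
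\[ s(v)\ge s_0-\mu(B)+\sum_{x\text{ selected}}w(x)\ge s_0-\mu(B)+Y_1-Y_2, \]
where
\[ Y_1=\sum_xw(x)\chi_x,\qquad Y_2=\sum_x\ \sum_{x'\text{ threatens }x}w(x)\chi_x\chi_{x'} . \]
We have $\Exp Y_1=\gamma\bigl(a_v(V)-(1-\delta-\eta)\bigr)=\gamma(\delta+\eta-s_0)$, and $\Exp Y_2\le\Exp Y_1/12$ by (a). Put $\Lambda=\gamma(\delta+\eta)\ge\gamma\sigma/8$. Both means are at most $\Lambda$, and
\begin{equation}\label{eq:case1}
s_0-\mu(B)+\Exp[Y_1-Y_2]\ge\tfrac{11}{12}\Lambda-\tfrac12\Lambda\ge\Lambda/6 .
\end{equation}

\subsection{Slack from Overlaps}

Now suppose that $\delta+\eta<\sigma/8$. Let $y\in\pal_v$ and $x_u\in\pal_u$, for $u\in N(v)$, be independent and uniform. Summing over ordered pairs of neighbors, define
\[ \Gamma=\sum_{u\ne w}\Pr[\,y\text{ is light},\ x_u\sim y,\ x_w\sim y,\ x_u\not\sim x_w\,]. \]

\begin{lemma}\label{lem:overlap}
$\Gamma\ge\sigma/4$.
\end{lemma}
\begin{proof}
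Without the condition $x_u\not\sim x_w$, the sum is at least
\[ \Exp_y\bigl[H^2\cdot\mathbf 1_{\pal_v\setminus B}\bigr]-\sum_u\Exp_y[H_u^2]\ \ge\ (1-\delta-\eta)^2-(P\rho)_v\ \ge\ 1-2(\delta+\eta)-\sigma/\ell, \]
by Cauchy--Schwarz and $H_u\le\rho_u$. Given $x_u$ and $x_w$, the color $y$ conflicts with both with probability at most $\min\{a_v(u),a_v(w)\}$. So imposing the condition removes at most
\[ \sum_{u,w}P(u,w)\min\{a_v(u),a_v(w)\}\le1-\sigma+2\sum_u\bigl(a_v(u)-P_v(u)\bigr)\le1-\sigma+2\delta, \]
by~\eqref{eq:sigma} and~\eqref{eq:aP}. Hence $\Gamma\ge\sigma-\sigma/\ell-4(\delta+\eta)\ge\sigma/4$.
\end{proof}

Let $j(y)$ be the number of selected colors that conflict with $y$. The colored neighbors have load at least $\Exp_yj(y)$, and they block exactly the colors with $j(y)\ge1$. Every integer $j\ge0$ satisfies $(j-1)_+\ge\binom j2-\binom j3$. Thus
\[ s(v)\ge\Exp_y\bigl[(j(y)-1)_+\bigr]\ge\Exp_y\Bigl[\mathbf 1_{y\notin B}\Bigl(\tbinom{j(y)}2-\tbinom{j(y)}3\Bigr)\Bigr]. \]
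By a \emph{pair} we mean a set $\{x,x'\}$ of two non-conflicting colors of distinct neighbors of $v$. Write $K(x,x')=(K(x)\cap K(x'))\setminus B$. With outer sums over pairs, let
\begin{align*}
Z_1&=\sum_{\{x,x'\}}\mu(K(x,x'))\,\chi_x\chi_{x'},\\
Z_2&=\sum_{\{x,x'\}}\ \sum_{x''\text{ threatens }x\text{ or }x'}\mu(K(x,x'))\,\chi_x\chi_{x'}\chi_{x''},\\
Z_3&=\frac13\sum_{\{x,x'\}}\ \sum_{x''\notin\{x,x'\}}\mu\bigl(K(x,x')\cap K(x'')\bigr)\,\chi_x\chi_{x'}\chi_{x''}.
\end{align*}
In $Z_3$, the color $x''$ ranges over the colors of neighbors of $v$. The two colors of a pair do not threaten each other, so all three polynomials are multilinear.

Any two selected colors of neighbors form a pair. Hence the $\binom{j(y)}2$ term is at least $Z_1-Z_2$, and the $\binom{j(y)}3$ term is at most $Z_3$. This gives $s(v)\ge Z_1-Z_2-Z_3$.

In this case put $\Lambda=\Exp Z_1=\gamma^2\Gamma/2\ge\gamma^2\sigma/8$. By (a), $\Exp Z_2\le\Lambda/6$. By (b), $\Exp Z_3\le2\Lambda/3$. Therefore
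\begin{equation}\label{eq:case2}
\Exp[Z_1-Z_2-Z_3]\ge\Lambda/6 .
\end{equation}

\subsection{Concentration}

\begin{lemma}\label{lem:deriv}
Every partial derivative of order $1$, $2$ or $3$ of $Y_1,Y_2,Z_1,Z_2,Z_3$ has expectation $O(\sigma/\ell)$.
\end{lemma}
\begin{proof}
Each summand involves up to three \emph{blockers}, which determine its coefficient, and at most one \emph{threat}. The threat is $x'$ in $Y_2$ and $x''$ in $Z_2$. To compute an expected derivative, we fix the colors by which we differentiate and sum over the other colors with weights $\pi$. There are $O(1)$ ways to assign roles to the fixed colors, and we consider each separately.

Suppose that some blocker $x$ is fixed. If the threat is free, sum it out using (a). If the threat is fixed, drop the requirement that it threatens a blocker. Then sum out the free blockers using (b), at the cost of a factor $2$ each. The result is $O(a(x))=O(\rho_v)=O(\sigma/\ell)$.

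Otherwise, only the threat is fixed. Let $x$ be a blocker that it threatens. Summing out the other blocker, if there is one, leaves at most $2a(x)$, by (b). The sum over $x$ is then $O(\sigma/\ell)$, by (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slack}]
In either case, the polynomials involved have mean at most $\Lambda$, and $\Lambda=\Omega(\sigma/W^2)$. By Lemma~\ref{lem:deriv}, their expected derivatives are $O(\sigma/\ell)=O(\Lambda/(c_0\log^3 n))$. For large $c_0$, Lemma~\ref{lem:poly} shows that w.h.p.\ each of them is within $\Lambda/36$ of its mean. Then~\eqref{eq:case1} or~\eqref{eq:case2} gives $s(v)\ge\Lambda/12$. A union bound over $v$ completes the proof.
\end{proof}

\appendix

\section{Concentration Bounds}

Besides the standard bounds of Chernoff and Hoeffding, we use two inequalities. The first is a weighted form of a bound of Panconesi and Srinivasan~\cite{PS97}.

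\begin{lemma}\label{lem:upper}
Let $X_i$ be $0/1$ random variables with $\Exp\prod_{i\in S}X_i\le\prod_{i\in S}q_i$ for every set $S$, and let $0\le w_i\le\rho$. Then $\sum_iw_iX_i\le2\sum_iw_iq_i+\rho z$ with probability at least $1-\exp(-z)$.
\end{lemma}
\begin{proof}
Since $\exp(c)\le1+2c$ for $c\in[0,1]$, expanding the product gives
\[ \Exp\exp\Bigl(\sum_iw_iX_i/\rho\Bigr)\le\Exp\prod_i(1+2w_iX_i/\rho)\le\prod_i(1+2w_iq_i/\rho)\le\exp\Bigl(2\sum_iw_iq_i/\rho\Bigr). \]
Now apply Markov's inequality.
\end{proof}

The second is a special case of the main inequality of Schudy and Sviridenko.

\begin{lemma}[\cite{SS12}]\label{lem:poly}
There is an absolute constant $c$ such that the following holds. Let $Y$ be a multilinear polynomial of degree at most $3$, with nonnegative coefficients, in independent $0/1$ variables. Suppose that $\Exp Y\le\Lambda$, and that every partial derivative of $Y$ of order $1$, $2$ or $3$ has expectation at most $\lambda$. Then for all $t>0$,
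\[ \Pr\bigl[|Y-\Exp Y|\ge t\bigr]\le\exp\Bigl(2-\min\Bigl\{\frac{t^2}{c\Lambda\lambda},\ \min_{1\le j\le3}\Bigl(\frac t{c\lambda}\Bigr)^{1/j}\Bigr\}\Bigr). \]
In particular, for constant $\eps>0$, we have $|Y-\Exp Y|\le\eps\Lambda$ w.h.p.\ whenever $\Lambda/\lambda$ is at least a large enough constant times $\log^3 n$.
\end{lemma}

This bound does not depend on the number of variables, which is why palette sizes do not enter our theorems.

\section{Proof of Lemma~\ref{lem:slackcolor}}\label{app:slackcolor}

Let $S$ shrink as its nodes are colored. The inequality $r(v)\ge a_v(S)+s_v$ is preserved. In each round, some nodes of $S$ draw available colors independently and uniformly. A node selects one of its draws if that draw conflicts with no draw of a neighbor with a smaller identifier. This keeps the coloring valid. In the analysis, we expose each round by increasing identifier.

In each of the first $T=O(\log K)$ rounds, a node wakes up with probability $1/4$ and then draws one color. By Lemma~\ref{lem:upper}, w.h.p., in every round the awake nodes put load at most $a_v(S)/2+O(\rho_v\log n)\le r(v)/2$ on each $v\in S$. Call this event $\cE'$. Whenever the awake neighbors exposed before $v$ have load at most $r(v)/2$, the node $v$ is colored with conditional probability at least $1/8$. So the probability that $\cE'$ holds and $h$ given nodes survive all $T$ rounds is at most $(7/8)^{Th}$. By Lemma~\ref{lem:upper}, we then have, w.h.p.,
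\[ a_v(S)\le2(7/8)^TKs_v+O(\rho_v\log n)\le s_v/8 . \]

Now suppose that $a_v(S)\le s_v/(2x)$ for all $v\in S$, where $x$ is an integer with $4\le x\le x_{\max}=\Theta(\log n)$. Let every node of $S$ draw $x$ colors. The draws of the neighbors of $v$ block measure at most $x\,a_v(S)\le r(v)/2$. So $v$ fails with conditional probability at most $2^{-x}$. By Lemma~\ref{lem:upper}, after the round, w.h.p.,
\[ a_v(S)\le\frac{2^{-x}s_v}{x}+O(\rho_v\log n)\le\frac{s_v}{2x'},\qquad\text{where }x'=\min\{2^x,x_{\max}\}. \]
Here we used $s_v\ge c_1\rho_v\log^2 n$. Starting from $x=4$, we reach $x_{\max}$ after $O(\log^* n)$ rounds. One more round then colors all remaining nodes, w.h.p. \qed

\begin{thebibliography}{GHMN26}

\bibitem[AA20]{AA20}
N.~Alon and S.~Assadi.
Palette sparsification beyond $(\Delta+1)$ vertex coloring.
In \emph{APPROX/RANDOM}, 2020.

\bibitem[B$^+$26]{B26}
A.~Balliu, S.~Brandt, F.~d'Amore, K.~Kashyap, F.~Kuhn, Y.~Maus, D.~Olivetti, G.~Schmid, and J.~Suomela.
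A lower bound for distributed vertex coloring.
arXiv:2612.21181, 2026.

\bibitem[BEPS16]{BEPS16}
L.~Barenboim, M.~Elkin, S.~Pettie, and J.~Schneider.
The locality of distributed symmetry breaking.
\emph{J.~ACM}, 63(3), 2016.

\bibitem[CLP20]{CLP20}
Y.-J.~Chang, W.~Li, and S.~Pettie.
Distributed $(\Delta+1)$-coloring via ultrafast graph shattering.
\emph{SIAM J.~Comput.}, 49(3), 2020.

\bibitem[DP18]{DP18}
Z.~Dvo\v{r}\'ak and L.~Postle.
Correspondence coloring and its application to list-coloring planar graphs without cycles of lengths 4 to 8.
\emph{J.~Combin. Theory Ser.~B}, 129, 2018.

\bibitem[FHK16]{FHK16}
P.~Fraigniaud, M.~Heinrich, and A.~Kosowski.
Local conflict coloring.
In \emph{FOCS}, 2016.

\bibitem[GG24]{GG24}
M.~Ghaffari and C.~Grunau.
Near-optimal deterministic network decomposition and ruling set, and improved MIS.
In \emph{FOCS}, 2024.

\bibitem[Gha16]{Gha16}
M.~Ghaffari.
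An improved distributed algorithm for maximal independent set.
In \emph{SODA}, 2016.

\bibitem[GHMN26]{GHMN26}
M.~Ghaffari, M.~M.~Halld\'orsson, Y.~Maus, and A.~Nolin.
Robust shattering arguments.
arXiv:2606.27847, 2026.

\bibitem[HKNT22]{HKNT22}
M.~M.~Halld\'orsson, F.~Kuhn, A.~Nolin, and T.~Tonoyan.
Near-optimal distributed degree+1 coloring.
In \emph{STOC}, 2022. arXiv:2112.00604.

\bibitem[HNT21]{HNT21}
M.~M.~Halld\'orsson, A.~Nolin, and T.~Tonoyan.
Ultrafast distributed coloring of high degree graphs.
arXiv:2105.04700, 2021.

\bibitem[HSS18]{HSS18}
D.~G.~Harris, J.~Schneider, and H.-H.~Su.
Distributed $(\Delta+1)$-coloring in sublogarithmic rounds.
\emph{J.~ACM}, 65(4), 2018.

\bibitem[Lin92]{Lin92}
N.~Linial.
Locality in distributed graph algorithms.
\emph{SIAM J.~Comput.}, 21(1), 1992.

\bibitem[Lub86]{Lub86}
M.~Luby.
A simple parallel algorithm for the maximal independent set problem.
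\emph{SIAM J.~Comput.}, 15(4), 1986.

\bibitem[PS97]{PS97}
A.~Panconesi and A.~Srinivasan.
Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds.
\emph{SIAM J.~Comput.}, 26(2), 1997.

\bibitem[Ree98]{Ree98}
B.~Reed.
$\omega$, $\Delta$, and $\chi$.
\emph{J.~Graph Theory}, 27(4), 1998.

\bibitem[SS12]{SS12}
W.~Schudy and M.~Sviridenko.
Concentration and moment inequalities for polynomials of independent random variables.
In \emph{SODA}, 2012.

\bibitem[SW10]{SW10}
J.~Schneider and R.~Wattenhofer.
A new technique for distributed symmetry breaking.
In \emph{PODC}, 2010.

\end{thebibliography}
\end{document}
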